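# Iteration lower bounds for sweep-based predictive control with time-varying input bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** This work studies how many iterations are needed to solve linear-quadratic predictive control problems whose input bounds vary along the horizon $N$. We consider all methods that sweep forward and backward over the horizon and pass a limited number of bits from stage to stage. This includes finite-precision Fast Gradient, splitting, active set and interior-point methods based on adjoint or Riccati recursions. For every $\alpha<1/10$ and all large $N$, such methods need more than $N^\alpha$ sweeps in the worst case, even for a fixed, coarse accuracy. The plants are banks of integrator chains with identity weights, and their dimension grows polylogarithmically in $N$. For one fixed plant, order $\ln N/\ln\ln N$ sweeps are necessary if the messages have polylogarithmic length. In contrast, for positive definite weights and any plant without poles on the unit circle, a modified Fast Gradient method in exact arithmetic reaches a given relative accuracy in a number of iterations independent of $N$.

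**Keywords:** Model predictive control, Fast Gradient method, Interior-point methods, Lower bounds, Embedded systems.

## 1. INTRODUCTION

Model predictive control (MPC) solves a constrained optimal control problem at every sampling instant. On embedded hardware, the effort for this must be bounded in advance. Structure-exploiting solvers have a cost per iteration that is linear in the horizon $N$. Their scalability therefore depends on how the number of iterations grows with $N$.

Two kinds of upper bounds are in common use. The first concerns interior-point methods, whose Newton steps can be computed by Riccati recursions, see Rao et al. (1998). Their certified iteration counts grow like $\sqrt N$ up to a logarithm, see Wu and Braatz (2025), although much smaller counts are observed in practice.

The second concerns first-order methods and depends on the conditioning, see Richter et al. (2012), and Jerez et al. (2014) for fixed-point arithmetic. Kögel and Findeisen (2011) compute the gradient by one forward and one backward recursion and relate the conditioning to the stability of the plant. They show that the largest Hessian eigenvalue grows exponentially in $N$ for exponentially unstable plants, but not if the spectral radius is one. McInerney et al. (2020) give horizon-independent bounds for stable plants. They treat other plants by prestabilization, which destroys the box form of the constraints.

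It is natural to ask whether better preconditioners, step sizes or barriers could remove the polynomial growth in $N$ for all plants. Dong et al. (2021, Section 1.2.3) discuss the corresponding question for linear programs of small treewidth. They describe the iteration count of interior-point methods as unclear for lack of an information-theoretic obstruction.

We establish such an obstruction for every method whose iterations are finite-precision sweeps over the horizon, whatever is computed within a stage. In particular, no such method has an iteration bound that is polynomial in the plant dimension and in $\ln N$. The result uses input bounds that vary along the horizon, or alternatively an input reference.

The proof encodes a long sequence of table look-ups in an MPC problem. A direct convex encoding multiplies errors at every look-up, so it requires exponentially fine accuracy. Our main step is a recursive encoding with few states whose error amplification stays bounded.

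Section 2 defines the problem and the class of methods. Section 3 contains the main result and the construction. Section 4 treats the memory demand and the influence of the poles. Section 5 gives an example with a fixed plant. The longer proofs are in Appendix A.

## 2. PROBLEM STATEMENT

We consider a linear, time-invariant plant with $n$ states and $p$ inputs. Given the measured state $x$, the controller solves

$$
\begin{aligned}
J^\star=\min_v\ & J(v)=\tfrac12 z_N^TPz_N+\tfrac12\sum_{t=0}^{N-1}\left(z_t^TQz_t+v_t^TRv_t\right)\\
\text{s.t. }\ & z_{t+1}=Az_t+Bv_t,\quad z_0=x,\quad l_t\le v_t\le r_t,
\end{aligned}\tag{1}
$$

where $Q,R,P$ are positive definite and $l_t\le0\le r_t$. A sequence $v$ within the bounds is called admissible. We denote the Hessian of $J$ by $H$. Bounds that depend on $t$ describe, for example, the scheduled availability of actuators.

Algorithm 1 defines the methods under study. Memory and computations within a stage are unrestricted. The only limited resources are the number of sweeps $I\ge1$ and the message length $\beta\ge1$.

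**Algorithm 1** General sweep method

**Require:** Stage $t$ knows $l_t,r_t$. All stages know $A,B,Q,R,P,N,x$ and may share random bits.

1. **for** $i=1,\dots,I$ **do**
2. Visit the stages $0,\dots,N-1$, in increasing order if $i$ is odd and in decreasing order otherwise.
3. Each visited stage reads the message of its predecessor, updates its own memory by an arbitrary rule, and sends $\beta$ bits to its successor.
4. **end for**
5. **return** a vector $\hat u\in\mathbb R^p$ computed by stage $0$

A gradient takes two sweeps carrying $n$ numbers. A Riccati solve with stagewise weights takes two sweeps carrying $O(n^2)$ numbers. Inner products, ratio tests and the choice of a most violated constraint take two sweeps each. Hence the usual structured first-order, active set and interior-point methods need a bounded number of sweeps per iteration, with $\beta$ equal to $O(n^2)$ times the word length. Any offline computation based on the plant, the weights, $N$ and $x$ is free.

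We require only a coarse solution. A method *solves* (1) if, with probability at least $2/3$, there is an admissible $v$ with

$$
J(v)\le 2J^\star+1,\qquad \|\hat u-v_0\|_\infty\le \tfrac14. \tag{2}
$$

This holds if the method approximates the optimal first input within $1/4$. It also holds if the method finds an admissible sequence with cost error at most one.

The lower bounds use the plant $\Sigma(\nu,m)$, which consists of $\nu$ chains of $m\ge2$ integrators. Chain $j$ obeys

$$
\begin{aligned}
z^+[j,1]&=z[j,1]+\textstyle\sum_g g_j\,v[g],\\
z^+[j,2]&=z[j,2]+z[j,1]+v[j,+]-v[j,-],\\
z^+[j,i]&=z[j,i]+z[j,i-1],\qquad 3\le i\le m .
\end{aligned}\tag{3}
$$

Here $g$ runs through the vectors in $\{0,\pm1\}^\nu$ with at most three nonzero entries. We call $z[j,1]$ a *register*, $v[g]$ a *write input* and $v[j,\pm]$ *hold inputs*. The plant is controllable, all its poles equal one, $n=\nu m$ and $p=O(\nu^3)$. For this plant, $Q$, $R$ and $P$ are always identity matrices.

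## 3. REQUIRED NUMBER OF SWEEPS

**Theorem 1. (Polynomial lower bound)** Let $m\ge2$ and $0<\alpha<\frac{m-1}{10m}$. There are constants $c,\delta>0$ such that for every sufficiently large $N$ there exist $\nu\le(\ln N)^c$ and $x\in\{0,-1\}^{\nu m}$ with the following property.

Suppose that a sweep method with $\beta\le N^\delta$ solves (1) for the plant $\Sigma(\nu,m)$, the state $x$, and all integer bounds with $0=l_t\le r_t\le(\ln N)^c$. Then

$$I>N^\alpha .$$

The proof is in Appendix A.4. For double integrators the theorem allows every exponent below $1/20$. Longer chains give the following limit on certificates.

**Corollary 2. (Limit on iteration bounds)** Let $a>0$ and $0\le\alpha<1/10$. No family of sweep methods with

$$
\beta\le\big((n+p)\ln N\big)^a,\qquad I\le\big((n+p)\ln N\big)^aN^\alpha
$$

solves (1) for all large $N$, all plants (3), all $x\in\{0,-1\}^n$ and all integer bounds of modulus at most $N$.

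**Proof.** Choose $\alpha'$ and $m$ with $\alpha<\alpha'<\frac{m-1}{10m}$, and apply Theorem 1 with $\alpha'$. Since $n+p$ is polylogarithmic in $N$, the assumed bounds give $\beta\le N^\delta$ and $I\le N^{\alpha'}$ for large $N$. This is a contradiction. □

The construction has three parts: a task that is slow for sweeps, its encoding by linear equations, and the realization of these equations by the plant.

### 3.1 Networks of tables

A *triple* is a directed path with three edges. It is a network of depth one. Further networks arise by connecting networks in series, which adds their depths, or by connecting networks of equal depth in parallel, which identifies their sources and their sinks. In a network of depth $K$, the sink has distance $3K$ from the source.

Let $\mathcal T$ be a set of $T$ labels. The source gets a fixed label. Every other vertex $w$ gets an independent, uniformly distributed label $a_w$. Given the labels, each edge $e=(w,w')$ independently gets a *table* $F_e:\mathcal T\to\mathcal T$, uniformly distributed subject to

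$$F_e(a_w)=a_{w'}. \tag{4}$$

We say that a family of problems (1) *carries* the network if the following conditions hold.

- The edges own fixed, disjoint intervals of stages that do not contain stage $0$.
- The bounds in the interval of $e$ depend only on $F_e$. All other data are fixed.
- The intervals of each triple appear along the horizon in the order second edge, first edge, third edge.

The last condition prevents a sweep from following a whole triple.

**Lemma 3. (Slow propagation)** Let a family of problems carry a network of depth $K$ with $E$ edges. Let $\chi:\mathcal T\to\{0,1\}$ take both values equally often. If $I\le K$ and $T\ge13\beta KE^2$, then stage $0$ determines $\chi(a_{\rm sink})$ with probability less than $2/3$.

This is a variant of pointer chasing, see Nisan and Wigderson (1993). The proof in Appendix A.1 adapts entropy arguments customary in that area, cf. Guruswami and Onak (2016).

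### 3.2 Encoding by linear equations

Let $k\ge3$ and $s\ge2$ be integers, and let $\mathbb F$ be a field whose size $q\ge6ks$ is a power of two. The labels are the $T=q^s$ polynomials over $\mathbb F$ of degree less than $s$. Two distinct labels agree on at most a fraction $\gamma=s/q\le1/(6k)$ of $\mathbb F$.

We encode a label $b$ by the vector $\varphi(b)\in\{0,1\}^{\mathbb F\times\mathbb F}$ whose entry $(i,\sigma)$ is one exactly if $b(i)=\sigma$. For $u\in\mathbb R^{\mathbb F\times\mathbb F}$ let

$$
\operatorname{mass}(u)=\frac1q\sum_{i,\sigma}u[i,\sigma],\qquad
\operatorname{err}_a(u)=\frac1q\sum_i\sum_{\sigma\ne a(i)}u[i,\sigma].
$$

Then $\operatorname{mass}(\varphi(b))=1$, $\operatorname{err}_a(\varphi(a))=0$, and

$$1-\gamma\le\operatorname{err}_a(\varphi(b))\le1\qquad(b\ne a). \tag{5}$$

A *module* consists of nonnegative variables, homogeneous linear equations, and two vectors $\mathrm{in}$ and $\mathrm{out}$ that are linear in the variables. We use three constructions.

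*Table.* A table $F$ has variables $\xi_b$, $b\in\mathcal T$, no equations, and

$$\mathrm{in}=\sum_b\xi_b\varphi(b),\qquad \mathrm{out}=\sum_b\xi_b\varphi(F(b)).$$

*Series connection.* The output of each module is equated with the input of the next. The connection has the input of the first module and the output of the last.

*Parallel connection.* Given $q^2$ modules indexed by $(i,\sigma)\in\mathbb F\times\mathbb F$, we add variables $\xi_b$, $b\in\mathcal T$, a vector of variables $u$, and the equations

$$
\mathrm{in}_{i\sigma}=\sum_{b:\,b(i)=\sigma}\xi_b\varphi(b),\qquad
q\,u=\sum_{i,\sigma}\mathrm{out}_{i\sigma}. \tag{6}
$$

The connection has $\mathrm{in}=\sum_b\xi_b\varphi(b)$ and $\mathrm{out}=u$.

A module of *level* $0$ is a series connection of three tables. A module of level $h$ is a series connection of $k$ parallel connections of modules of level $h-1$. Its tables form a network with

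$$K=k^h,\qquad E=3(kq^2)^h, \tag{7}$$

and we draw them as in Section 3.1. The *residual* of a system of equations is the 1-norm of the difference between its two sides.

**Lemma 4. (Bounded error amplification)** Consider a module of any level with source label $a$ and sink label $a'$.

1) Its equations have a $0/1$ solution with $\mathrm{in}=\varphi(a)$ and $\mathrm{out}=\varphi(a')$.

2) All nonnegative values of its variables, with residual $V$, satisfy

$$
\operatorname{mass}(\mathrm{out})\le\operatorname{mass}(\mathrm{in})+V,\qquad
\operatorname{err}_{a'}(\mathrm{out})\le2\big(\operatorname{err}_a(\mathrm{in})+V\big). \tag{8}
$$

The proof is in Appendix A.2. Weight on wrong labels can grow only in a module that also receives the true label. Equations (6) send almost all of this weight to other modules, so the factor in (8) does not depend on the level.

The family of polynomial graphs is the design of Nisan and Wigderson (1994). Suppressing errors by replication goes back to von Neumann (1956).

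### 3.3 Realization by the plant

Consider a system $C\xi=d$ with $M$ variables, an integer matrix $C$ and a $0/1$ vector $d$. A *layout* assigns to each equation an interval of $\{1,\dots,M\}$ containing the indices of its variables. The interval must begin at $1$ if the right-hand side is nonzero. The *width* of the layout is the largest number of intervals with a common index.

**Lemma 5. (Realization)** Let the system have a layout of width at most $\nu-2$ and a solution $\xi^\circ\in\{0,1\}^M$. Let $0<\theta\le1$, and let $W\ge2$ be an integer with

$$
\sum_i|C_{ij}|\le W\ \text{ for all }j,\qquad d_i+\sum_j|C_{ij}|\xi^\circ_j\le W\ \text{ for all }i. \tag{9}
$$

There is a constant $c_m\ge1$, depending only on $m$, such that for every

$$N\ge c_mMW\,(\nu W^3M/\theta)^{1/(m-1)} \tag{10}$$

there is a problem (1) for $\Sigma(\nu,m)$, with $x\in\{0,-1\}^n$ and integer bounds $0=l_t\le r_t\le W$, that has the following properties.

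1) Every admissible $v$ with $J(v)\le2J^\star+1$ determines a vector $\xi\ge0$ with residual at most $\theta$. Moreover, $\xi_1$ is an entry of $v_0$, whose position depends on $C$ only through its first column.

2) The variables own consecutive intervals of stages, starting at stage $0$. For a given layout, $d$ and parameters, these intervals are fixed, and the bounds in interval $j$ depend only on column $j$ of $C$. All other data are independent of $C$.

The proof is in Appendix A.3. Registers accumulate the equations. An equation is tested by switching off the hold inputs of its chain, so that any residual is integrated.

**Remark 6. (Constant bounds)** The stagewise data can also be an input reference. In Appendix A.3 each input is either switched off or has its nominal range, $[0,1]$ or $[0,W]$. Give every input its nominal range at all stages, and replace the input cost by $\frac12\|v_t-v_t^{\rm ref}\|^2$. Let the reference be $-\Lambda$ for inputs that were off and zero otherwise. Choose $\Lambda$ larger than the moduli of all partial derivatives of $J$ on the box, which are polynomially bounded in $N$. Then these inputs vanish at the optimum, and the minimizer is unchanged. So Theorem 1 also holds for approximating the optimal first input of this tracking problem within $1/4$. Some stagewise data are indispensable, since otherwise stage $0$ knows the whole problem.

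## 4. MEMORY DEMAND AND INFLUENCE OF THE POLES

### 4.1 Memory demand

Consider a program with $S$ bits of working memory that reads the bounds in a prescribed sequence of forward and backward passes. Passing its memory along gives a sweep method with $\beta=S$. Each pass takes at most two sweeps, and one more returns the result to stage $0$.

On the problems of Theorem 1, such a program therefore needs more than $N^\delta$ bits or more than $(N^\alpha-1)/2$ passes.

### 4.2 Influence of the poles

The lower bound disappears if the same plants are damped.

**Proposition 7. (Damped plants)** Replace $A$ in $\Sigma(\nu,m)$ by $\vartheta A$, where $0<\vartheta<1$. For $\|x\|_\infty\le1$ and bounds of modulus at most $N$, a sweep method solves (1) with $I=O(p\ln n)$ and $\beta=O(n\ln(npN))$. The constants depend only on $\vartheta$ and $m$.

**Proof.** The sum $\Gamma=\sum_{j\ge0}\|(\vartheta A)^j\|$ depends only on $\vartheta$ and $m$. Since $\|B\|^2\le3p$, the eigenvalues of $H$ lie in $[1,L]$ with $L=1+3p\Gamma^2$. The minimizer satisfies $\|v^\star\|^2\le2J(0)\le\Gamma^2n$.

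Gradient projection with step size $1/L$ contracts by the factor $1-1/L$. Started at zero, it is within $1/8$ of $v^\star$ after $O(p\ln n)$ steps. The state and adjoint recursions are stable and their values are polynomially bounded. Rounding them to $O(\ln(npN))$ bits thus perturbs each step by at most $1/(8L)$, and the result by at most $1/8$. □

For unstable plants, the exponential growth found by Kögel and Findeisen (2011) can be removed by a change of metric, provided no pole lies on the unit circle. Let $G=(A^{N-1}B,\dots,AB,B)$.

**Theorem 8. (No poles on the unit circle)** Fix a plant without poles on the unit circle and positive definite weights. There are $c_1,c_2>0$, independent of $N$, such that

$$c_1(\|v\|^2+\|Gv\|^2)\le v^THv\le c_2(\|v\|^2+\|Gv\|^2). \tag{11}$$

For $0<\epsilon\le1/2$, a Fast Gradient method in this metric finds an admissible $v$ with $J(v)\le(1+\epsilon)J^\star$ in $O(\ln(1/\epsilon))$ iterations, uniformly in $N$, $x$ and the bounds. The initialization and each iteration take $O(N)$ exact arithmetic operations.

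The proof is in Appendix A.5. Steps in such low-rank metrics are studied by Becker et al. (2019). Theorem 8 concerns exact arithmetic, and we do not claim that its projection takes a bounded number of finite-precision sweeps.

### 4.3 Comparison with other lower bounds

Classical lower bounds restrict how the iterates are chosen. They may have to lie in a span of gradients, see Nesterov (2004), or obey the rules of an interior-point method, see Todd and Ye (1996) and Allamigeon et al. (2022). Theorem 1 restricts only the flow of information.

Assadi et al. (2019) prove information-based bounds for linear programs in two variables, where $I$ passes over $N$ constraints need memory $N^{\Omega(1/I)}$. Such a trade-off forces at most logarithmically many passes. To our knowledge, Theorem 1 is the first polynomial bound for arbitrary sweep methods at polylogarithmic state dimension and fixed accuracy.

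The theorem does not bound the arithmetic cost of arbitrary algorithms. The nearly linear-time method of Dong et al. (2021), for example, uses many iterations that each update only part of the data. Theorem 1 shows that methods built from complete sweeps cannot reach such a running time, since they need more than $N^{1+\alpha}$ stage visits.

## 5. EXAMPLE

Let us consider the fixed plant $\Sigma(16,2)$, a bank of sixteen double integrators. By Proposition 7, any fixed damping makes its sweep count independent of $N$, with messages of $O(\ln N)$ bits. Without damping this is impossible.

**Theorem 9. (A fixed plant)** There is a constant $c$ with the following property. Every sweep method that solves (1) for $\Sigma(16,2)$, all $x\in\{0,-1\}^{32}$ and all integer bounds $0=l_t\le r_t\le N$ satisfies

$$(2\beta I)^{cI}\ge N .$$

In particular, $I=\Omega(\ln N/\ln\ln N)$ if $\beta$ is polylogarithmic in $N$.

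**Proof.** Take $K=I$ triples in series, $T=118\beta K^3$ and $\mathcal T=\{0,\dots,T-1\}$. Let the source label be $0$, and let $\chi$ be the parity. Use tables and series connections as in Section 3.2, but with

$$\varphi(b)=(1,b,b^2),\qquad \operatorname{err}_a(u)=a^2u_1-2au_2+u_3 .$$

Then $\operatorname{err}_a(\varphi(b))=(a-b)^2$. Require $\mathrm{in}=\varphi(0)$. Add a variable $y$ and the following equations in the variables of the last table $F$:

$$y=\sum_{\chi(F(b))=1}\xi_b,\qquad y+\sum_{\chi(F(b))=0}\xi_b=1 .$$

The true labels give a $0/1$ solution.

Place $y$ first, followed by the triples, each ordered as in Section 3.1. Assign to each vector equation the one or two triples it involves, including $y$ for the source equation. Assign all indices to the two equations for $y$. At most four vector equations meet at an index, so the width is at most $14$. Condition (9) holds with $W=3T^2$, and $M=3KT+1$.

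Now take nonnegative variables with residual $V$. Let $\eta_j$ be the total weight on wrong labels in the $j$th table of the path, and let $V_j$ be the residual of its input equation. The coefficients of $\operatorname{err}_a$ have modulus at most $T^2$, and $1\le(a-b)^2\le T^2$ for $b\ne a$. Hence

$$\eta_j\le T^2(\eta_{j-1}+V_j),\qquad \eta_0=0 .$$

It follows that $|y-\chi(a_{\rm sink})|\le\eta_{3K}+V\le2T^{6K}V$.

Apply Lemma 5 with $\theta=T^{-6K}/10$. The right-hand side of (10) is at most $T^{6K+O(1)}\le(2\beta I)^{cI}$. If $N$ were larger, an entry of every output satisfying (2) would lie within $1/5+1/4<1/2$ of $\chi(a_{\rm sink})$. Since $T\ge13\beta K(3K)^2$, this contradicts Lemma 3. □

## 6. CONCLUSIONS

For input-constrained MPC with stagewise data, polynomial growth of the worst-case iteration count is unavoidable for finite-precision sweep methods. It occurs for integrator plants of polylogarithmic dimension with identity weights. For plants without poles on the unit circle, the exponential ill-conditioning caused by instability can be removed in exact arithmetic.

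The lower bounds are asymptotic, and they do not cover warm starts that already contain information about the bounds. It remains open whether a fixed plant can force polynomial growth on problems with polynomially bounded cost. The gap between the exponent $1/10$ and the interior-point exponent $1/2$ is also open.

## REFERENCES

Allamigeon, X., Gaubert, S., and Vandame, N. (2022). No self-concordant barrier interior point method is strongly polynomial. In *ACM Symposium on Theory of Computing*.

Assadi, S., Karpov, N., and Zhang, Q. (2019). Distributed and streaming linear programming in low dimensions. In *ACM Symposium on Principles of Database Systems*.

Beck, A. (2017). *First-Order Methods in Optimization*. SIAM.

Becker, S., Fadili, J., and Ochs, P. (2019). On quasi-Newton forward-backward splitting: proximal calculus and convergence. *SIAM Journal on Optimization*, 29.

Dong, S., Lee, Y.T., and Ye, G. (2021). A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. arXiv:2011.05365.

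Guruswami, V. and Onak, K. (2016). Superlinear lower bounds for multipass graph processing. *Algorithmica*, 76.

Jerez, J.L., Goulart, P.J., Richter, S., Constantinides, G.A., Kerrigan, E.C., and Morari, M. (2014). Embedded online optimization for model predictive control at megahertz rates. *IEEE Transactions on Automatic Control*, 59.

Kögel, M. and Findeisen, R. (2011). A Fast Gradient method for embedded linear predictive control. In *18th IFAC World Congress*.

McInerney, I., Kerrigan, E.C., and Constantinides, G.A. (2020). Horizon-independent preconditioner design for linear predictive control. arXiv:2010.08572.

Megiddo, N. and Tamir, A. (1993). Linear time algorithms for some separable quadratic programming problems. *Operations Research Letters*, 13.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22.

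Nisan, N. and Wigderson, A. (1994). Hardness vs randomness. *Journal of Computer and System Sciences*, 49.

Rao, C.V., Wright, S.J., and Rawlings, J.B. (1998). Application of interior-point methods to model predictive control. *Journal of Optimization Theory and Applications*, 99.

Richter, S., Jones, C.N., and Morari, M. (2012). Computational complexity certification for real-time MPC with input constraints based on the fast gradient method. *IEEE Transactions on Automatic Control*, 57.

Todd, M.J. and Ye, Y. (1996). A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research*, 62.

von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press.

Wu, L. and Braatz, R.D. (2025). A direct optimization algorithm for input-constrained MPC. *IEEE Transactions on Automatic Control*, 70.

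## Appendix A. PROOFS

### A.1 Proof of Lemma 3

By fixing the random bits, we may assume that the method is deterministic. In each sweep, one message leaves the interval of each edge. We use a constant dummy message if the sweep ends there. The *transcript* is the list of these messages in the order sent.

Stages outside the intervals have fixed data. Hence each message of $e$ is a function of $F_e$ and the earlier transcript, and the output of stage $0$ is a function of the transcript.

*Marking.* Initially only the source is marked. Just before an edge sends a message, check whether one of its endpoints is marked. If so, mark both and call the message *late*. Otherwise call it *early*. This procedure depends only on the order of the intervals. All early messages of an edge precede its late messages.

A vertex newly marked in a sweep is joined to a previously marked vertex by a simple, undirected path whose edges send their messages in path order. Such a path cannot traverse a whole triple, since the three intervals are not in monotone order. The inner vertices of a triple have degree two, so every simple path from distance at most $3j$ to distance at least $3j+3$ traverses a whole triple.

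By induction, after $j\ge1$ sweeps all marked vertices have distance less than $3j$ from the source. As $I\le K$, the sink is never marked.

*A comparison experiment.* Draw the labels as before, and generate the messages in order. For each message of $e$, draw a fresh table uniformly among those consistent with the previous messages of $e$. If the message is late, also impose (4). Should (4) be impossible at the first late message, it is never imposed for this edge.

Let $\Pr$ and $\Pr'$ be the joint laws of labels and transcript in the original experiment and in this one. Under $\Pr'$, every prefix of the transcript is independent of the labels not yet marked. In particular, stage $0$ succeeds with probability at most $1/2$.

For $e=(w,w')$, let $\mathcal E_e$ be the set of tables consistent with its early messages. Let $\mathcal R_e$ be the set consistent with all its messages, and let $\mathcal A_e$ be the set of the $T^{T-1}$ tables satisfying (4). Given the labels, the probability of a transcript is a product over the edges. The factor of $e$ is

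$$
\frac{|\mathcal R_e\cap\mathcal A_e|}{T^{T-1}}\ \text{ under }\Pr,\qquad
\frac{|\mathcal E_e|}{T^T}\,\frac{|\mathcal R_e\cap\mathcal A_e|}{|\mathcal E_e\cap\mathcal A_e|}\ \text{ under }\Pr{}',
$$

provided that $\mathcal E_e\cap\mathcal A_e\ne\emptyset$. Otherwise the first factor is zero. In both cases,

$$
\Pr=\Pr{}'\cdot\prod_e\rho_e,\qquad \rho_e=T\,\frac{|\mathcal E_e\cap\mathcal A_e|}{|\mathcal E_e|}.
$$

The total variation distance of the two laws is therefore

$$
\mathbb E'\Big(1-\prod_e\rho_e\Big)_+\le\sum_e\mathbb E'(1-\rho_e)_+ . \tag{A.1}
$$

*Estimate for one edge.* If $e$ has no early message, then $\rho_e=1$. Otherwise both endpoints are unmarked at its last early message. Under $\Pr'$, the pair $(a_w,a_{w'})$ is then uniform and independent of $\mathcal E_e$.

Given $\mathcal E_e$, let $F$ be uniform on this set, and let $\Delta_a$ be the total variation distance of $F(a)$ from the uniform law. Pinsker's inequality and the subadditivity of entropy give $2\sum_a\Delta_a^2\le\ln(T^T/|\mathcal E_e|)$. Thus

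$$
\mathbb E'\big[(1-\rho_e)_+\mid\mathcal E_e\big]=\frac1T\sum_a\Delta_a
\le\sqrt{\frac{\ln(T^T/|\mathcal E_e|)}{2T}} .
$$

Each early message splits the current set of consistent tables into at most $2^\beta$ parts and selects one with probability proportional to its size. The expected decrease of the logarithm of the size is the entropy of this choice, which is at most $\beta\ln2$. Hence $\mathbb E'\ln(T^T/|\mathcal E_e|)\le K\beta\ln2$.

By Jensen's inequality, (A.1) is at most

$$E\sqrt{\frac{K\beta\ln2}{2T}}\le\sqrt{\frac{\ln2}{26}}<\frac16 .$$

So the success probability under $\Pr$ is less than $2/3$. □

### A.2 Proof of Lemma 4

1) We follow the construction. In a table with source label $a$, set $\xi_a=1$ and all other variables to zero. By (4), its output encodes its sink label. In a parallel connection, choose $\xi$ in the same way. Use the inductively given solution in the $q$ modules $(i,a(i))$, and the zero solution in the others. Then (6) holds with $u=\varphi(a')$. In a series connection these solutions fit together.

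2) Both $\operatorname{mass}$ and $\operatorname{err}_a$ are 1-Lipschitz in the 1-norm, and $0\le\operatorname{err}_a\le\operatorname{mass}$ on nonnegative vectors.

Consider a table, or a parallel connection of modules that satisfy (8), with source label $a$ and sink label $a'$. We claim that it satisfies the mass inequality in (8) and

$$\operatorname{err}_{a'}(\mathrm{out})\le(1+4\gamma)\operatorname{err}_a(\mathrm{in})+V. \tag{A.2}$$

In both cases let $\eta=\sum_{b\ne a}\xi_b$. By (5), $\eta\le\operatorname{err}_a(\mathrm{in})/(1-\gamma)$. A table preserves mass and has $\operatorname{err}_{a'}(\mathrm{out})\le\eta$, which proves the claim for tables.

For a parallel connection, let $V_{i\sigma}$ be the residual of module $(i,\sigma)$ together with its input equation. Then

$$\operatorname{mass}(\mathrm{out}_{i\sigma})\le\sum_{b(i)=\sigma}\xi_b+V_{i\sigma}.$$

Summing and using (6) gives $q\operatorname{mass}(u)\le q\operatorname{mass}(\mathrm{in})+V$, as required.

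Next, let $\eta_{i\sigma}$ be the sum of $\xi_b$ over all $b\ne a$ with $b(i)=\sigma$. The two inequalities in (8) give, respectively,

$$
\operatorname{err}_{a'}(\mathrm{out}_{i\sigma})\le
\begin{cases}
\eta_{i\sigma}+V_{i\sigma},&\sigma\ne a(i),\\
2(\eta_{i\sigma}+V_{i\sigma}),&\sigma=a(i).
\end{cases}
$$

We have $\sum_{i,\sigma}\eta_{i\sigma}=q\eta$. Since every $b\ne a$ agrees with $a$ in at most $\gamma q$ points, we also have $\sum_i\eta_{i,a(i)}\le\gamma q\eta$. Therefore

$$q\operatorname{err}_{a'}(u)\le(1+\gamma)q\eta+2V .$$

As $(1+\gamma)/(1-\gamma)\le1+4\gamma$ and $q\ge2$, this proves (A.2).

A module of any level is a series connection of at most $k$ such elements. The mass inequalities add up. Iterating (A.2), including the residuals of the connecting equations, yields

$$\operatorname{err}_{a'}(\mathrm{out})\le(1+4\gamma)^k\big(\operatorname{err}_a(\mathrm{in})+V\big).$$

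Since $(1+4\gamma)^k\le\exp(2/3)<2$, induction on the level proves (8). □

### A.3 Proof of Lemma 5

*Sparse columns.* Replace each variable by $W$ consecutive copies, and add equations stating that neighboring copies are equal. By (9), its column is a sum of at most $W$ signed unit vectors. Give at most one of these to each copy. The new system has $MW$ variables, and each column has at most three nonzero entries, all equal to $\pm1$.

Extend each old interval to all copies of its variables, and give each new equation the interval of its two copies. The width is then at most $\nu$, so there are at most $\nu MW$ equations.

Each copy differs from the first copy by at most the residual of the copy equations of that variable. Hence, if the new system has residual $V'$, the first copies have residual at most $WV'$ in the original system.

*The problem data.* Going from left to right, assign the equations to the $\nu$ registers so that equations sharing a register have disjoint intervals. Each column then corresponds to a write input. A register starts at $-1$ if its first equation has right-hand side one. All other states start at zero.

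Let $D\ge1$ be an integer. Each new variable gets a slot of $1+mD$ stages, so the slots fill $N_0=MW(1+mD)$ stages. All lower bounds are zero, and the upper bounds are as follows.

- In the first stage of a slot, the write input of its column has bound $1$. All other write bounds in the slot are zero.
- Hold inputs have bound $W$, with one exception. If the interval of an equation ends at a slot, the hold inputs of its chain have bound zero in the last $mD$ stages of that slot.
- After the last slot, all bounds are zero.

This proves property 2. We take the enabled write inputs as the values of the variables. In particular, $\xi_1$ is an entry of $v_0$.

*Upper bound on the cost.* Write the solution $\xi^\circ$, and let the hold inputs cancel $z[j,1]$ in the second line of (3). This is admissible, because registers have modulus at most $W$ by (9) and vanish when an equation ends. All other states stay zero, and the whole state is zero after the last slot. Thus $J^\star\le2\nu W^2N_0$. If $J(v)\le2J^\star+1$, it follows that

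$$2J(v)\le10\nu W^2N_0\le20m\nu W^3MD. \tag{A.3}$$

*Bound on the residual.* For such a $v$, let $\omega_i$ be the content of the register of equation $i$ after the last write in its interval. During the following $mD$ stages, no input acts on its chain $j$. Hence $z_t[j,m]$ is there a polynomial in $t$ whose $(m-1)$th difference is $\omega_i$. For each of the first $D$ of these stages,

$$
\sum_{\ell=0}^{m-1}(-1)^{m-1-\ell}\binom{m-1}{\ell}z_{t+\ell D}[j,m]=D^{m-1}\omega_i .
$$

By the Cauchy–Schwarz inequality, the $mD$ stages contribute at least $4^{1-m}D^{2m-1}\omega_i^2$ to $2J(v)$. Different equations use different pairs of chain and stage, so

$$\sum_i\omega_i^2\le4^{m-1}D^{1-2m}\,2J(v). \tag{A.4}$$

The error in equation $i$ is $\omega_i$ minus the final content of the preceding equation in its register, if there is one. Thus $V'\le2\sum_i|\omega_i|$. Combining Cauchy–Schwarz with (A.3) and (A.4) gives

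$$WV'\le2^m\sqrt{20m}\;\nu W^3M\,D^{1-m}.$$

Choose the smallest $D$ for which the right-hand side is at most $\theta$. For a suitable $c_m$, condition (10) then implies $N\ge N_0$. □

### A.4 Proof of Theorem 1

*The system.* Take a module of level $h\ge1$ whose source label is the zero polynomial. Fix a set $\mathcal S\subset\mathbb F$ of size $q/2$, and let $\chi(b)=1$ exactly if $b(0)\in\mathcal S$. Add a variable $y$ and the equations

$$
\mathrm{in}=\varphi(0),\qquad y=\sum_{\sigma\in\mathcal S}\mathrm{out}[0,\sigma],\qquad y+\sum_{\sigma\notin\mathcal S}\mathrm{out}[0,\sigma]=1. \tag{A.5}
$$

By Lemma 4, the complete system has a $0/1$ solution. Any nonnegative vector with residual $V$ satisfies $\operatorname{err}_{a_{\rm sink}}(\mathrm{out})\le2V$. The sum in (A.5) that omits $\sigma=a_{\rm sink}(0)$ is therefore at most $2qV$, and

$$|y-\chi(a_{\rm sink})|\le(2q+1)V\le3qV. \tag{A.6}$$

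Place $y$ first. Keep the variables of each table and each connection consecutive, and order each triple as in Section 3.1. Assign to each equation the interval of the connection that introduces it, and assign all indices to (A.5). This layout does not depend on the tables.

A variable belongs to at most $h+1$ series connections, each with at most $(k-1)q^2$ equations. It belongs to at most $h$ parallel connections, each with $q^4+q^2$ equations. So the width is at most $\nu-2$ for $\nu=3(h+1)q^4$.

Each column has absolute sum at most $q^2+q$. For the solution of Lemma 4, the row sums in (9) are at most $2q$. We can therefore take $W=2q^2$.

The number $M_h$ of variables at level $h$ satisfies $M_0=3T$ and $M_h=k(T+q^2+q^2M_{h-1})$. Since $T\ge q^2$, we have $M_h+T\le kq^2(M_{h-1}+T)$. Thus $M=M_h+1\le4q^{s+3h}$.

*The parameters.* Let $\kappa=m/(m-1)$, and choose $\tau\in(0,1)$ with

$$\frac{1-\tau}{(10+2\tau)\kappa}>\alpha .$$

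Let $q$ be the smallest power of two with $q\ge(\ln N)^{1/\tau}$. Let $h$ be the largest integer with $q^{(10+2\tau)\kappa h}\le N$. Set

$$s=\lceil(7+\tau)h\rceil+2,\qquad k=\Big\lfloor\frac q{6s}\Big\rfloor,\qquad \theta=\frac1{15q},\qquad\delta=\frac\tau{25}.$$

Then $h$ and $s$ are of order $\ln N/\ln\ln N$. For large $N$ we obtain $h\le q$ and $k\ge q/\ln N\ge q^{1-\tau}\ge3$. Moreover, $\nu$ and $W$ are at most $(\ln N)^c$ for a constant $c$.

The right-hand side of (10) is at most

$$M^\kappa q^{O(1)}\le q^{(10+\tau)\kappa h+O(1)}.$$

This is at most $N$ for large $N$, because $h\to\infty$. So Lemma 5 provides a family of problems with horizon $N$ and a common state $x$ that carries the network.

By the choice of $h$, we have $q^h\ge N^{1/((10+2\tau)\kappa)}/q$. For large $N$ this gives

$$K\ge q^{(1-\tau)h}\ge N^\alpha,\qquad \beta\le N^\delta\le q^{\tau h}.$$

Using (7) and $k\le q$, we conclude that

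$$13\beta KE^2\le117\,q^{(7+\tau)h}\le q^s=T .$$

*Conclusion.* Suppose that the method solves all these problems. By (2), Lemma 5 and (A.6), a fixed entry of $\hat u$ lies within $1/4+1/5<1/2$ of $\chi(a_{\rm sink})$ with probability at least $2/3$. Stage $0$ then obtains $\chi(a_{\rm sink})$ by rounding. Lemma 3 implies $I>K\ge N^\alpha$. □

### A.5 Proof of Theorem 8

Split the state into its stable and unstable parts. Propagate the stable part forward from $z_0$ and the unstable part backward from $z_N$. Both recursions are exponentially stable, so every trajectory satisfies

$$\sum_{t=0}^N\|z_t\|^2\le c\,\Phi(v),\qquad \Phi(v)=\|x\|^2+\|v\|^2+\|z_N\|^2,$$

with $c$ independent of $N$. Since the weights are positive definite, $c_1\Phi\le2J\le c_2\Phi$ for suitable constants. Setting $x=0$ gives (11).

Start from the admissible minimizer $v^0$ of $\Phi$, so that $J(v^0)\le(c_2/c_1)J^\star$. In the Euclidean norm $(\|v\|^2+\|Gv\|^2)^{1/2}$, the function $J$ is $c_1$-strongly convex and $c_2$-smooth. For such functions, the Fast Gradient method with constant momentum satisfies

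$$J(v^i)-J^\star\le2\big(1-\sqrt{c_1/c_2}\big)^i\big(J(v^0)-J^\star\big),$$

by Beck (2017, Theorem 10.42) and strong convexity. This gives the iteration bound.

The step from an extrapolated point $w$ minimizes

$$\nabla J(w)^T(v-w)+\tfrac{c_2}2\big(\|v-w\|^2+\|\zeta\|^2\big)$$

over admissible $v$ and $\zeta=G(v-w)$. This is a separable, strictly convex quadratic program with bounds on the variables and $n$ linear equations. So is the minimization of $\Phi$. For a fixed number of equations, such programs can be solved in a number of operations linear in the number of variables, see Megiddo and Tamir (1993). Finally, $G$, $A^Nx$ and $\nabla J(w)$ are obtained by recursions in $O(N)$ operations. □
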